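\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ht}{\mathsf{H}}
\newcommand{\Tt}{\mathsf{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Spurious attractors and a lower bound on the number of quadrature nodes for NLFEAST}
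\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kressner, Liu, Roman, Shao and Shao recently proved that the nonlinear eigensolver NLFEAST converges locally with a fixed number $N$ of quadrature nodes. For linear problems, the convergence is global. We show that this does not extend to the nonlinear problems covered by their theorem. All results concern the trapezoidal rule on the unit circle in exact arithmetic.
First, for $n\ge 14m+3$, we exhibit an open ball of holomorphic $n\times n$ problems with $m$ wanted eigenvalues in which a dense set of problems has a wrong attracting fixed point for all large $N$, and a Baire-generic problem has one for infinitely many $N$.
Second, we construct matrix polynomials whose local convergence constants do not depend on $n$, but for which a Gaussian start of fixed dimension needs $N$ of order $\log n$ to find any wanted eigenvalue. (A fixed number of the smallest values of $N$ is excluded from this analysis.) For a start filtered by the zeroth moment and independent left eigenvectors, we determine the worst-case leading constant.
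Third, if the left eigenvectors of these polynomials coincide, the filtered start almost surely leads to at most one of the $m$ eigenvalues, however large $N$ is.
\end{abstract}

\noindent\textbf{Keywords:} Nonlinear eigenvalue problems, contour integral, NLFEAST, global convergence, lower bounds

\noindent\textbf{AMS subject classifications (2020):} 65H17, 65F15

\section{Introduction}
\label{sec:intro}

We consider the nonlinear eigenvalue problem (NEP)
\[
T(\lambda)u=0,\qquad u\in\C^n\setminus\{0\},\qquad \lambda\in\D,
\]
where $\D$ is the open unit disk and $T(\cdot)$ is a regular $n\times n$ matrix-valued function that is holomorphic near $\overline{\D}$; see \cite{GT} for a survey. The task is to compute all $m$ eigenvalues in $\D$ and the span $\U$ of their eigenvectors.

Contour integral methods are popular for this task because they need no initial approximation. Beyn's method \cite{Beyn} applies moments of $T(\xi)^{-1}$, discretized with $N$ quadrature nodes, to a random matrix. Its accuracy is limited by the quadrature error. The NLFEAST algorithm of Gavin, Mi\k{e}dlar and Polizzi \cite{GMP} overcomes this limitation by combining the quadrature rule with residual inverse iteration \cite{Neumaier}. It is started from a random subspace \cite[Algo.~1]{GMP}, or from the image of a random subspace under the discretized zeroth moment \cite[Algo.~2.2]{BP}. We call these the \emph{plain start} and the \emph{filtered start}.

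Kressner, Liu, Roman, Shao and Shao \cite{KLRSS} established a convergence theorem for NLFEAST. Once $N$ exceeds a threshold that depends on $T(\cdot)$ but not on the desired accuracy, every initial subspace close enough to $\U$ converges to $\U$ linearly. For linear problems, closeness is unnecessary: FEAST \cite{Polizzi} is a subspace iteration \cite{TP} and converges from almost every start as soon as its local factor is below one. It is natural to ask whether the theorem of \cite{KLRSS} can be made global, perhaps after increasing $N$ or discarding exceptional problems.

The real symmetric quadratic problem
\begin{equation}
\label{eq:qep}
T(\xi)=\bmat{\xi-\xi^2/\mu&\xi\\ \xi&-\mu}\oplus(\mu-\xi)I_{n-2},\qquad \mu>1,
\end{equation}
shows what can happen. Its only eigenvalue in $\D$ is $0$, with left and right eigenvector $e_1$. Let $\mu=1.2$, $N=16$ and $n=10^4$. NLFEAST with one vector has local convergence factor $0.057$, yet it finds the eigenvalue from the filtered start with probability less than $10^{-14}$; see Section~\ref{sec:example}. For a symmetric matrix with the same finite eigenvalues, FEAST has the same factor and succeeds with probability one.

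We prove the following results for the trapezoidal rule in exact arithmetic. All problems involved satisfy the assumptions of \cite{KLRSS}.
\begin{itemize}
\item Global convergence for all large $N$ is not a generic property. For $n\ge14m+3$, there is an open ball of holomorphic problems in which a dense subset has a wrong attracting fixed point for every large $N$, and a dense $G_\delta$ subset has one for infinitely many $N$ (Theorem~\ref{thm:generic}). Near these fixed points there are exactly $m$ Ritz values in $\D$, all simple.
\item Wrong limits can capture almost all random starts. Let $\mu>1$ and $s\ge1$. We construct matrix polynomials of degree $m+s$, with exterior eigenvalue $\mu$, whose local convergence constants are independent of $n$. Among rules with $N\ge m+s+1$, either start with a fixed number of vectors needs
\[
N\ge\frac{s}{2s+1}\cdot\frac{\log n}{\log\mu}-\mathcal{O}(1)
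\]
nodes to find a wanted eigenvalue with probability $1/2$ (Theorem~\ref{thm:lower}). For the filtered start and independent left eigenvectors, the limiting constant $1/2$ is sharp (Propositions~\ref{prop:upper} and~\ref{prop:qep}).
\item The Gram matrix of the unit left eigenvectors of these polynomials can be prescribed. If it has rank $k<m$, the filtered start almost surely yields at most $k$ eigenvalues, for every $N\ge m+s+1$ (Corollary~\ref{cor:lower}). Hence the robustness against shared left eigenvectors observed in \cite[Sec.~4.4]{KLRSS} does not hold in general for this start.
\end{itemize}

The convergence factors known for residual inverse iteration \cite{JM,EK} are local, like the result of \cite{KLRSS}. Failures of the nonlinear Rayleigh--Ritz procedure are studied in \cite{JZ,Shao}; they arise from ill-conditioned compressed problems. In Theorems~\ref{thm:generic} and~\ref{thm:lower} the compressed problems are well conditioned, and the failure comes from the filter. That dependent eigenvectors make the zeroth moment rank deficient is known from \cite{Beyn}; the question here is whether iteration repairs the loss. Open sets of failing starts have been found for other methods, such as the nonsymmetric Rayleigh quotient iteration \cite{BS} and the Ehrlich--Aberth method \cite{GSS}. The pattern of our genericity proof, a persistent tangency followed by a Baire argument, is borrowed from Newhouse \cite{Newhouse}.

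Section~\ref{sec:prelim} recalls NLFEAST and introduces the matrix polynomial on which our constructions are built. Section~\ref{sec:main} contains the two main theorems and the matching upper bound. Section~\ref{sec:example} solves the example \eqref{eq:qep} exactly.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_{\mathsf F}$ for the Frobenius norm, $\sigma_k(\cdot)$ for the $k$th largest singular value, $e_i$ for the $i$th unit vector, and $\angle(\cdot,\cdot)$ for the largest principal angle. Semicolons stack blocks vertically. A Gaussian matrix has independent standard complex normal entries.

\section{NLFEAST and blind spots}
\label{sec:prelim}

The trapezoidal rule has nodes $\xi_j=\exp(2\pi\mi j/N)$ and weights $\omega_j=\xi_j/N$. It satisfies
\begin{equation}
\label{eq:rule}
r(z):=\sum_{j=1}^N\frac{\omega_j}{\xi_j-z}=\frac1{1-z^N},
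\qquad
\sum_{j=1}^N\omega_j\xi_j^{\ell}=0\quad\text{for}\quad 0\le\ell\le N-2.
\end{equation}
In particular, $1/2\le\abs{r(z)}\le1/(1-\abs z)$ for $z\in\D$. The NLFEAST filter and the discretized moments are
\[
F_N(\rho)=\sum_{j=1}^N\frac{\omega_j}{\xi_j-\rho}\bigl(I-T(\xi_j)^{-1}T(\rho)\bigr),
\qquad
M_{\ell,N}=\sum_{j=1}^N\omega_j\xi_j^\ell T(\xi_j)^{-1}.
\]
Removable singularities are always filled in by continuity.

Let $X$ be a basis of a $p$-dimensional subspace $\X$. A Ritz pair is a pair $(\rho,Xc)$ with $c\neq0$ and $X^\Ht T(\rho)Xc=0$. One step of NLFEAST selects the $p$ Ritz values of smallest modulus, counted with multiplicity, and replaces $\X$ by the span $\widehat\X$ of the vectors $F_N(\rho)x$ over the associated Ritz pairs $(\rho,x)$. This implements the rule of \cite{GMP}, which prefers Ritz values closest to $\D$. If exactly $p$ Ritz values lie in $\D$, it is also the step of \cite[Algo.~2]{KLRSS}. We let the iteration run without a stopping criterion. With an $n\times p$ Gaussian matrix $G$, the plain start is $\range(G)$ and the filtered start is $\range(M_{0,N}G)$.

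\begin{assumption}
\label{asp:T}
The eigenvalues $\lambda_1,\dots,\lambda_m$ of $T(\cdot)$ in $\overline\D$ are simple and lie in $\D$. Their eigenvectors $U=[u_1,\dots,u_m]$ are linearly independent. The only zeros of $\det(U^\Ht T(\xi)U)$ in $\overline\D$ are simple zeros at $\lambda_1,\dots,\lambda_m$.
\end{assumption}

By Rouch\'e's theorem and the implicit function theorem, an $m$-dimensional subspace at a small angle $\epsilon$ from $\U$ then has exactly $m$ Ritz pairs in $\D$, and they are $\mathcal O(\epsilon)$-accurate. Thus Assumption~\ref{asp:T} implies both assumptions of \cite{KLRSS}, and their result reads as follows.

\begin{theorem}[{\cite[Cor.~8]{KLRSS}}]
\label{thm:local}
Under Assumption~\ref{asp:T}, there are $0<\epsilon_0<\pi/2$ and $C_T,c_T>0$ with the following property. If $\theta_N:=C_T\exp(-c_TN)<1$, $\dim\X^{(0)}=m$ and $\angle(\X^{(0)},\U)\le\epsilon_0$, then the NLFEAST iterates satisfy $\angle(\X^{(i)},\U)\le\theta_N^i\,\angle(\X^{(0)},\U)$.
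\end{theorem}

With $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$, Keldysh's theorem (see \cite{Beyn,GT}) gives
\begin{equation}
\label{eq:keldysh}
T(\xi)^{-1}=U(\xi I-\Lambda)^{-1}W^\Ht+H(\xi),
\end{equation}
where $W=[w_1,\dots,w_m]$ contains left eigenvectors and $H(\cdot)$ is holomorphic near $\overline\D$. We will use the following discrete counterpart of \cite[Thm.~2]{KLRSS}.

\begin{lemma}
\label{lem:filter}
Suppose that $T(\xi)^{-1}=\sum_\nu R_\nu/(\xi-\nu)+P(\xi)$, with finitely many poles $\nu$ off the unit circle and a matrix polynomial $P$ of degree at most $N-2$. Then
\[
M_{0,N}=\sum_\nu r(\nu)R_\nu
\qquad\text{and}\qquad
F_N(\rho)=\sum_\nu r(\nu)\frac{R_\nu T(\rho)}{\rho-\nu}.
\]
\end{lemma}
\begin{proof}
The first formula follows from \eqref{eq:rule}. For the second, write
\[
F_N(\rho)=\sum_{j=1}^N\omega_j\frac{T(\rho)^{-1}-T(\xi_j)^{-1}}{\xi_j-\rho}\,T(\rho).
\]
The pole $\nu$ contributes $R_\nu/((\rho-\nu)(\xi_j-\nu))$ to the quotient. The contribution of $P$ is a polynomial in $\xi_j$, which is annihilated by \eqref{eq:rule}.
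\end{proof}

For $m=1$ and exact integration, the filter is $u_1w_1^\Ht T(\rho)/(\rho-\lambda_1)$. It multiplies $u_1$ by $w_1^\Ht T(\rho)u_1/(\rho-\lambda_1)$. This factor equals one for a linear problem. For a nonlinear problem it may vanish at some point $\zeta$, where the filter is then nilpotent. We call such a point a \emph{blind spot}.

The following matrix polynomial has a blind spot of prescribed position and order. Take distinct $\lambda_1,\dots,\lambda_m\in(-1,1)$, a point $\zeta$ different from all of them, an integer $s\ge1$, and a matrix $W_0\in\C^{m\times m}$ with unit columns. Define
\[
\phi_i(\xi)=\Bigl(\frac{\xi-\zeta}{\lambda_i-\zeta}\Bigr)^{s}\prod_{j\ne i}\frac{\xi-\lambda_j}{\lambda_i-\lambda_j},
\qquad \Phi=\diag(\phi_1,\dots,\phi_m),
\]
and
\begin{equation}
\label{eq:A}
A(\xi)=\bmat{I&0\\W_0\Phi(\xi)&I}\bmat{\xi I-\Lambda&-W_0^\Ht\\0&I}.
\end{equation}

\begin{lemma}
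\label{lem:A}
Let $U=[I;0]$ and $W=[0;W_0]$. The polynomial $A(\cdot)$ has degree $m+s$, and $A(\xi)^{-1}-U(\xi I-\Lambda)^{-1}W^\Ht$ is a polynomial of degree at most $m+s-1$. Moreover,
\[
U^\Ht A(\xi)U=\xi I-\Lambda,\qquad W^\Ht A(\xi)U=W_0^\Ht W_0\Phi(\xi)(\xi I-\Lambda),
\]
and $\Gamma(\xi):=(\xi I-\Lambda)^{-1}W^\Ht A(\xi)U$ is a polynomial divisible by $(\xi-\zeta)^s$.
\end{lemma}
\begin{proof}
Inverting the two factors gives
\[
A(\xi)^{-1}=\bmat{(\xi I-\Lambda)^{-1}\bigl(I-W_0^\Ht W_0\Phi(\xi)\bigr)&(\xi I-\Lambda)^{-1}W_0^\Ht\\-W_0\Phi(\xi)&I}.
\]
Since $\Phi(\lambda_i)=e_ie_i^\Tt$ and $W_0$ has unit columns, the $i$th row of $I-W_0^\Ht W_0\Phi(\xi)$ vanishes at $\lambda_i$. Hence the $(1,1)$ block is a polynomial. The other claims follow from \eqref{eq:A}, because each $\phi_j(\xi)(\xi-\lambda_j)$ is a constant multiple of $(\xi-\zeta)^s\prod_i(\xi-\lambda_i)$.
\end{proof}

\section{Limits to the global convergence of NLFEAST}
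\label{sec:main}

We first show that wrong attracting fixed points cannot be dismissed as exceptional. We then estimate how many nodes a random start needs in order to avoid a wrong limit.

\subsection{Spurious attractors for generic problems}
\label{sec:generic}

Suppose that an $m$-dimensional subspace $\X_*$ has exactly $m$ Ritz values in $\overline\D$, all simple and in $\D$, and that NLFEAST maps $\X_*$ to itself. Near $\X_*$, the NLFEAST step is then a smooth map $\Psi$ on the Grassmann manifold, regarded as a real manifold. We call $\X_*$ a \emph{spurious attractor} if $\X_*\ne\U$ and the derivative of $\Psi$ at $\X_*$ has spectral radius less than one. In that case an open set of initial subspaces converges to $\X_*$, with exactly $m$ Ritz values in $\D$ in every step.

Fix $R>1$. Let $\mathcal H$ be the Banach space of $n\times n$ matrix-valued functions that are continuous for $\abs\xi\le R$ and holomorphic for $\abs\xi<R$, with the supremum norm.

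\begin{theorem}
\label{thm:generic}
Let $m\ge1$ and $n\ge14m+3$. There is an open ball $\mathcal B\subset\mathcal H$, all of whose elements satisfy Assumption~\ref{asp:T} with $m$ eigenvalues, such that the following statements hold.
\begin{enumerate}
\item[(a)] The problems that have a spurious attractor for all sufficiently large $N$ are dense in $\mathcal B$.
\item[(b)] The problems that have a spurious attractor for infinitely many $N$ form a dense $G_\delta$ subset of $\mathcal B$.
\end{enumerate}
\end{theorem}

The center of the ball is
\[
T_0(\xi)=A(\xi)\oplus(\xi I-B).
\]
Here $A(\cdot)$ is given by \eqref{eq:A} with $\zeta=0$, $s=1$, $W_0=I$ and any distinct nonzero $\lambda_i\in(-1,1)$. The matrix $B$ is diagonal with the three eigenvalues $b_\ell=2R\exp(2\pi\mi\ell/3)$, each of multiplicity at least $4m+1$. We denote the coordinate subspace on which $B$ acts by $\mathcal V$.

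In this subsection, $o(1)$ denotes a quantity that tends to zero with the radius of $\mathcal B$, uniformly in $T\in\mathcal B$, in $N$, and in all choices made below. The radius is taken small enough for the finitely many estimates that follow. By Rouch\'e's theorem, every $T\in\mathcal B$ has exactly $m$ eigenvalues in $\abs\xi\le R$, and they are simple. From now on, $\Lambda$, $U$, $W$ and $H\in\mathcal H$ refer to the decomposition \eqref{eq:keldysh} of $T$. Residues depend continuously on $T$, so we may choose $\Lambda$, $U$ and $W$ within $o(1)$ of those of $T_0$. Then $U^\Ht T(\xi)U=\xi I-\Lambda+o(1)$, and Assumption~\ref{asp:T} holds.

\subsubsection{A persistent blind spot}

\begin{lemma}
\label{lem:persist}
For every $T\in\mathcal B$, there are $\zeta=o(1)$ and a unit vector $x_*\in\mathcal V$ such that
\begin{gather}
\det\bigl([w_1,u_2,\dots,u_m]^\Ht T(\zeta)U\bigr)=0,\label{eq:c1}\\
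[U,W]^\Ht T(\zeta)x_*=[U,W]^\Ht T'(\zeta)x_*=0,\label{eq:c2}\\
x_*^\Ht T(\zeta)x_*=0.\label{eq:c3}
\end{gather}
\end{lemma}
\begin{proof}
For $T_0$, Lemma~\ref{lem:A} shows that the determinant in \eqref{eq:c1}, as a function of $\xi$, is $\phi_1(\xi)\prod_i(\xi-\lambda_i)$. It has a simple zero at the origin, so Rouch\'e's theorem provides $\zeta$.

Let $\mathcal L$ be the space of all $x_*\in\mathcal V$ that satisfy the $4m$ linear conditions \eqref{eq:c2}. It contains a unit vector $v_\ell$ from each of the three eigenspaces of $B$. The numbers $v_\ell^\Ht T(\zeta)v_\ell=-b_\ell+o(1)$ are the vertices of a triangle containing the origin. The numerical range of the compression of $T(\zeta)$ to $\mathcal L$ is convex by the Toeplitz--Hausdorff theorem. Hence it contains the origin, which gives \eqref{eq:c3}.
\end{proof}

\subsubsection{From a blind spot to an attractor}

\begin{lemma}
\label{lem:attract}
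Let $T\in\mathcal B$, let $\zeta$ and $x_*$ be as in Lemma~\ref{lem:persist}, and set $y=T(\zeta)x_*$. Suppose that
\[
H(\xi)=P(\xi)+\frac{\beta\,x_*y^\Ht}{\xi-\mu}
\]
for a polynomial $P$, a scalar $\beta\ne0$ and some $\mu>R$. Then the range $\X_*$ of $X_*=[x_*,u_2,\dots,u_m]$ is a spurious attractor for every $N\ge\deg P+2$.
\end{lemma}
\begin{proof}
We first check that $\X_*$ is a fixed point. Since $U^\Ht x_*=o(1)$, we have $x_*\notin\U$. By \eqref{eq:c3}, $x_*^\Ht Bx_*=o(1)$. Therefore
\begin{equation}
\label{eq:K}
K(\xi):=X_*^\Ht T(\xi)X_*=\xi I-\diag(0,\lambda_2,\dots,\lambda_m)+o(1)
\quad\text{for}\quad\abs\xi\le R.
\end{equation}
Thus $\X_*$ has exactly $m$ Ritz values in $\overline\D$, all simple. By \eqref{eq:c2} and \eqref{eq:c3}, the Ritz pairs are $(\zeta,x_*)$ and $(\lambda_i,u_i)$ for $i\ge2$. Lemma~\ref{lem:filter} gives
\begin{equation}
\label{eq:Fgen}
F_N(\rho)=\sum_{i=1}^m r(\lambda_i)\frac{u_iw_i^\Ht T(\rho)}{\rho-\lambda_i}+\beta r(\mu)\frac{x_*y^\Ht T(\rho)}{\rho-\mu}.
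\end{equation}
By \eqref{eq:c2}, $F_N(\zeta)x_*=\alpha_1x_*$ with $\alpha_1=\beta r(\mu)\norm y^2/(\zeta-\mu)$. This number is nonzero because $\zeta$ is not an eigenvalue. For $i\ge2$, the definition of the filter gives $F_N(\lambda_i)u_i=\alpha_iu_i$ with $\alpha_i=r(\lambda_i)$. Hence $\Psi(\X_*)=\X_*$.

By \eqref{eq:Fgen}, $\Psi$ maps a neighborhood of $\X_*$ into the submanifold formed by the subspaces
\[
\X(t)=\range(X_*+u_1t^\Tt),\qquad t\in\C^m.
\]
Every nonzero eigenvalue of the derivative of $\Psi$ is therefore an eigenvalue of the derivative of the restricted map $t\mapsto\widehat t$, where $\Psi(\X(t))=\X(\widehat t\,)$.

Denote the Ritz pairs of $\X(t)$ by $(\rho_i(t),x_i(t))$, where $x_i(t)=(X_*+u_1t^\Tt)c_i(t)$, $c_i(0)=e_i$ and $e_i^\Tt c_i(t)=1$. A dot denotes the real directional derivative at $t=0$ along a unit vector $\tau\in\C^m$. Differentiating the compressed problem gives
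\[
K(\rho_i(0))\dot c_i+\dot\rho_iK'(\rho_i(0))e_i=\mathcal O(1),\qquad e_i^\Tt\dot c_i=0.
\]
By \eqref{eq:K}, the matrix of this linear system is within $o(1)$ of a fixed invertible matrix. Hence $\dot\rho_i$ and $\dot c_i$ are bounded uniformly in $T$, $x_*$ and $\tau$.

Let $g_i(t)=w_1^\Ht T(\rho_i(t))x_i(t)$, so that $g_i(0)=0$. In the basis $[X_*,u_1]$, the vector $F_N(\rho_i(t))x_i(t)$ has the coordinates $\alpha_ie_i+\mathcal O(\norm t)$ and $r(\lambda_1)g_i(t)/(\rho_i(t)-\lambda_1)$. The derivative of $\widehat t_i$ is consequently
\begin{equation}
\label{eq:deriv}
\frac{r(\lambda_1)\,\dot g_i}{\alpha_i(\rho_i(0)-\lambda_1)},
\qquad\text{where}\quad
\dot g_i=\dot\rho_i\,w_1^\Ht T'(\rho_i(0))X_*e_i+w_1^\Ht T(\rho_i(0))\dot x_i
\end{equation}
and $\dot x_i=X_*\dot c_i+\tau_iu_1$. We treat $i\ge2$ and $i=1$ separately.

Let $i\ge2$. Lemma~\ref{lem:A} with $W_0=I$ yields $w_1^\Ht T(\xi)X_*=o(1)$ for $\abs\xi\le R$, and hence $w_1^\Ht T'(\lambda_i)X_*=o(1)$. It also yields $w_1^\Ht T(\lambda_i)u_1=o(1)$, since $\phi_1$ vanishes at the $i$th eigenvalue of $T_0$. Thus $\dot g_i=o(1)$. The factor multiplying $\dot g_i$ in \eqref{eq:deriv} is bounded uniformly in $N$ and $T$, so the derivative of $\widehat t_i$ is $o(1)$.

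For $i=1$, the number $\alpha_1$ is exponentially small in $N$, and we need $\dot g_1$ to vanish exactly. Since $e_1^\Tt\dot c_1=0$, we can write $\dot x_1=Ua$. Differentiating the Galerkin conditions $(u_j+t_ju_1)^\Ht T(\rho_1(t))x_1(t)=0$ and using \eqref{eq:c2}, we obtain
\[
u_j^\Ht T(\zeta)Ua=0\quad\text{for}\quad j=2,\dots,m.
\]
The rows $u_j^\Ht T(\zeta)U=-\lambda_je_j^\Tt+o(1)$, $j\ge2$, are linearly independent. By \eqref{eq:c1}, the row $w_1^\Ht T(\zeta)U$ lies in their span. Hence $w_1^\Ht T(\zeta)\dot x_1=0$. The other term of $\dot g_1$ vanishes by \eqref{eq:c2}.

The derivative of $t\mapsto\widehat t$ thus has norm $o(1)$, which is less than one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
If $T\in\mathcal B$ and $E\in\mathcal H$ is small, then $(I+TE)^{-1}T$ belongs to $\mathcal B$, is close to $T$, and has the inverse $T^{-1}+E$. In particular, it has the same $\Lambda$, $U$ and $W$.

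Polynomials are dense in $\mathcal H$. Arbitrarily close to a given $T\in\mathcal B$, there is therefore a $T_1\in\mathcal B$ for which $H$ is a polynomial. Choose $\zeta$ and $x_*$ for $T_1$ by Lemma~\ref{lem:persist}, let $y=T_1(\zeta)x_*$ and $\mu=2R$, and define $T_2$ by
\[
T_2(\xi)^{-1}=T_1(\xi)^{-1}+\eta\,\frac{(\xi-\zeta)^2}{\xi-\mu}\,x_*y^\Ht
\]
with an arbitrarily small $\eta>0$. Then $T_2(\zeta)=T_1(\zeta)$ and $T_2'(\zeta)=T_1'(\zeta)$, so \eqref{eq:c1}--\eqref{eq:c3} hold for $T_2$ with the same $\zeta$ and $x_*$. Lemma~\ref{lem:attract} applies to $T_2$ with $\beta=\eta(\mu-\zeta)^2$. This proves (a).

Let $\mathcal B_N$ be the set of $T\in\mathcal B$ that have a spurious attractor for $N$ nodes. Simple Ritz pairs depend smoothly on the subspace and on $T$, and hence so does $\Psi$. By the implicit function theorem, a fixed point whose derivative has spectral radius less than one persists, with this property, under small changes of $T$. The remaining conditions on a spurious attractor are open as well. Thus $\mathcal B_N$ is open. By (a), $\bigcup_{N\ge N_0}\mathcal B_N$ is open and dense for every $N_0$. The set in (b) is the intersection of these sets, and Baire's theorem completes the proof.
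\end{proof}

\begin{remark}
The set in (a) has empty interior. Indeed, the problems $T_1$ in the proof are also dense, and for them the range of $F_N(\rho)$ lies in $\U$ for all large $N$. Note also that Theorem~\ref{thm:generic} says nothing about the size of the basins. We turn to that question next.
\end{remark}

\subsection{A lower bound on the number of quadrature nodes}
\label{sec:lower}

We now place the blind spot at an exterior eigenvalue $\mu>1$. Let
\begin{equation}
\label{eq:T}
T(\xi)=A(\xi)\oplus(\xi-\mu)I_d,\qquad n=2m+d,\qquad d\ge m,
\end{equation}
where $A(\cdot)$ is given by \eqref{eq:A} with $\zeta=\mu$. By Lemma~\ref{lem:A}, Assumption~\ref{asp:T} holds. The right eigenvectors for $\lambda_1,\dots,\lambda_m$ are orthonormal, the left eigenvectors have the Gram matrix $W_0^\Ht W_0$, and every residue of $T^{-1}$ has norm one.

The constants in Theorem~\ref{thm:local} can be chosen independently of $d$. Indeed, an $m$-dimensional subspace is contained in $\C^{2m}\oplus\mathcal V'$ for some $m$-dimensional $\mathcal V'\subset\C^d$. This space reduces $T(\cdot)$, so the iteration is unitarily equivalent to one with $d=m$.

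In this subsection, $c$ and $C$ denote positive constants that depend only on $\Lambda$, $\mu$ and $s$. Their values may change from line to line.

\begin{theorem}
\label{thm:lower}
Apply NLFEAST to \eqref{eq:T} with $N\ge m+s+1$ nodes and $p$ vectors, where $m\le p<d$.
\begin{enumerate}
\item[(a)] For the filtered start and $0\le k<m$, the probability that some iterate has more than $k$ Ritz values in $\D$ is at most
\[
C\,\frac{p}{d-p}\,\sigma_{k+1}(W_0)^2\,\mu^{(2+1/s)N}.
\]
\item[(b)] For the plain start, the probability that some iterate has a Ritz value in $\D$ is at most
\[
C\,\frac{p}{d-p}\,\mu^{(2+1/s)N}.
\]
\end{enumerate}
\end{theorem}

\subsubsection{Trapping of Ritz values}

Let $\mathcal R$ be the space of vectors $[y;0;v]$ with $y\in\C^m$ and $v\in\C^d$. By Lemmas~\ref{lem:filter} and~\ref{lem:A}, the ranges of $M_{0,N}$ and $F_N(\rho)$ lie in $\mathcal R$, and
\begin{equation}
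\label{eq:FR}
F_N(\rho)[y;0;v]=[r(\Lambda)\Gamma(\rho)y;\,0;\,r(\mu)v],
\qquad
\frac{\norm{r(\Lambda)}}{\abs{r(\mu)}}\le C\mu^N.
\end{equation}
The compression of $T(\xi)$ to $\mathcal R$ is $\xi I-\diag(\Lambda,\mu I)$. On a subspace $\X\subset\mathcal R$, the extraction is therefore the classical Rayleigh--Ritz procedure for a Hermitian matrix. There are exactly $\dim\X$ Ritz values $\mu\ge\rho_1\ge\rho_2\ge\cdots$, and all of them are selected. Define $\delta_j(\X)=\mu-\rho_j$. By the Courant--Fischer theorem,
\begin{equation}
\label{eq:CF}
\delta_j(\X)=\min_{\substack{\mathcal S\subset\X\\ \dim\mathcal S=j}}\ \max_{0\ne[y;0;v]\in\mathcal S}\frac{y^\Ht(\mu I-\Lambda)y}{\norm y^2+\norm v^2}.
\end{equation}

\begin{lemma}
\label{lem:trap}
There is a constant $0<c_*\le(\mu-1)/2$, depending only on $\Lambda$, $\mu$ and $s$, with the following property. If $\X\subset\mathcal R$ and $\delta_j(\X)\le c_*\mu^{-N/s}$, then the next iterate satisfies $\dim\widehat\X\ge j$ and $\delta_j(\widehat\X)\le\delta_j(\X)/2$. Consequently, neither $\X$ nor any later iterate has more than $\dim\X-j$ Ritz values in $\D$.
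\end{lemma}
\begin{proof}
Let $\delta=\delta_j(\X)$, and let $[Y;0;V]$ contain orthonormal Ritz vectors for $\rho_1,\dots,\rho_j$. Then $Y^\Ht(\mu I-\Lambda)Y\preceq\delta I$. Hence
\[
\norm Y^2\le\frac{\delta}{\mu-1}\le\frac12,\qquad
V^\Ht V\succeq\frac12I,\qquad
\norm Y_{\mathsf F}^2\le\frac{m\delta}{\mu-1}.
\]
Lemma~\ref{lem:A} gives $\norm{\Gamma(\rho_i)}\le C\delta^s$ for $i\le j$. The constant does not depend on $W_0$, because $\norm{W_0}^2\le m$. By \eqref{eq:FR}, the $j$ filtered vectors, divided by $r(\mu)$, form a matrix $[\widehat Y;0;V]$ with
\[
\norm{\widehat Y}_{\mathsf F}^2\le C\mu^{2N}\delta^{2s+1}.
\]
This matrix has rank $j$. Taking its range as $\mathcal S$ in \eqref{eq:CF} gives
\[
\delta_j(\widehat\X)\le2(\mu+1)\norm{\widehat Y}^2\le C\mu^{2N}\delta^{2s+1}\le Cc_*^{2s}\delta,
\]
which is at most $\delta/2$ for small $c_*$. By induction, at least $j$ Ritz values stay in $[(\mu+1)/2,\mu]$. The last claim follows because the dimension never increases.
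\end{proof}

\subsubsection{Random initial subspaces}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Partition $G=[G_1;G_2;G_3]$ into blocks with $m$, $m$ and $d$ rows. Almost surely $G_3$ has rank $p$, and we write
\[
G(G_3^\Ht G_3)^{-1/2}=[Z_1;Z_2;V],\qquad Z=[Z_1;Z_2],\qquad V^\Ht V=I.
\]
Each diagonal entry of $(G_3^\Ht G_3)^{-1}$ is the reciprocal of a Gamma variable with shape $d-p+1$, and so has mean $1/(d-p)$. By independence,
\begin{equation}
\label{eq:EZ}
\mathbb E\norm Z_{\mathsf F}^2=\frac{2mp}{d-p}.
\end{equation}

For (a), Lemma~\ref{lem:filter} shows that the filtered start $\X^{(0)}$ has the basis $[Y;0;V]$ with $Y=r(\mu)^{-1}r(\Lambda)W_0^\Ht Z_2$. We restrict the coefficients to the span of the last $p-k$ right singular vectors of $Y$. Then \eqref{eq:CF} gives
\[
\delta_{p-k}(\X^{(0)})\le(\mu+1)\sigma_{k+1}(Y)^2\le C\mu^{2N}\sigma_{k+1}(W_0)^2\norm Z_{\mathsf F}^2.
\]
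By \eqref{eq:EZ} and Markov's inequality, the probability that this exceeds $c_*\mu^{-N/s}$ is bounded as claimed. Otherwise, Lemma~\ref{lem:trap} applies with $j=p-k$.

For (b), the start has the basis $X=[Z;V]$ and does not lie in $\mathcal R$, so the first step needs a separate argument. Write $A(\xi)=\sum_\ell A_\ell\xi^\ell$ and $B_\ell=Z^\Ht A_\ell Z$. If $\norm Z\le c$ with $c$ small, then $S\mapsto\mu I-\sum_\ell B_\ell S^\ell$ is a contraction of the ball $\norm{S-\mu I}\le(\mu-1)/2$ into itself. Its fixed point $S$ yields the factorization
\[
X^\Ht T(\xi)X=(\xi-\mu)I+\sum_\ell B_\ell\xi^\ell
=\Bigl(I+\sum_\ell B_\ell\sum_{i=0}^{\ell-1}\xi^{\ell-1-i}S^i\Bigr)(\xi I-S).
\]
After decreasing $c$, the first factor is invertible for $\abs\xi\le2\mu$. The $p$ Ritz values of smallest modulus are then the eigenvalues of $S$, and none of them lies in $\D$. The corresponding Ritz pairs are $(\rho,Xa)$ with $Sa=\rho a$.

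By Lemma~\ref{lem:filter}, the leading $2m\times2m$ block of $F_N(\rho)$ is $Ur(\Lambda)(\rho I-\Lambda)^{-1}W^\Ht A(\rho)$, with $U$ and $W$ from Lemma~\ref{lem:A}. This is a polynomial $\sum_\ell F_\ell\rho^\ell$ of degree less than $m+s$ with $\norm{F_\ell}\le C$. For $Sa=\rho a$, it follows that
\[
F_N(\rho)Xa=\widehat Xa,\qquad\text{where}\quad\widehat X=\Bigl[\sum_\ell F_\ell ZS^\ell;\ r(\mu)V\Bigr].
\]
Thus $\X^{(1)}$ is a nonzero subspace of $\mathcal R\cap\range(\widehat X)$. With $j=\dim\X^{(1)}$, formula \eqref{eq:CF} gives $\delta_j(\X^{(1)})\le C\mu^{2N}\norm Z^2$. Hence Lemma~\ref{lem:trap} applies whenever $\norm Z^2\le c\mu^{-(2+1/s)N}$. Markov's inequality and \eqref{eq:EZ} complete the proof.
\end{proof}

Taking $k=m-1$ and $k=\rank W_0$ in Theorem~\ref{thm:lower}(a) gives the following consequences.

\begin{corollary}
\label{cor:lower}
Consider the filtered start in the setting of Theorem~\ref{thm:lower}. If $W_0$ is nonsingular and the Ritz values converge to all $m$ eigenvalues in $\D$ with probability at least $1/2$, then
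\[
N\ge\frac{s}{(2s+1)\log\mu}\,\log\frac{d-p}{p\,\sigma_m(W_0)^2}-C.
\]
If $\rank W_0=k<m$, then for every $N\ge m+s+1$, almost surely no iterate has more than $k$ Ritz values in $\D$.
\end{corollary}

The trapped Ritz values converge to $\mu$ and their residuals tend to zero, so these pairs give no warning that eigenvalues were missed. The failure also differs from that of a subspace iteration whose start happens to lack a wanted component. Such a start is unstable, whereas Lemma~\ref{lem:trap} shows that small wanted components are actively removed.

\begin{remark}
Part (a) also applies to the NLFEAST--Beyn hybrid \cite[Algo.~3.1]{BP} when $N\ge m+s+2$. That method forms a filtered block $Q_0$, and a block $Q_1$ with $\omega_j$ replaced by $\omega_j\xi_j$. It extracts eigenpairs from $Q_0^\dagger Q_1$. The proof of Lemma~\ref{lem:filter} shows that the change of weights replaces $r(\nu)$ by $\nu r(\nu)$. Hence $Q_1=\diag(\Lambda,0,\mu I)Q_0$, and the hybrid produces the same iterates as NLFEAST for as long as $Q_0$ has full rank.
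\end{remark}

\subsection{A matching upper bound}
\label{sec:upper}

Convergence is guaranteed if $N$ is so large that the filtered start already lies in the neighborhood from Theorem~\ref{thm:local}. This start is the subspace computed by Beyn's method, and a routine estimate gives the following condition.

\begin{proposition}
\label{prop:upper}
Let $T(\cdot)$ satisfy Assumption~\ref{asp:T}. Suppose that $W$ in \eqref{eq:keldysh} has rank $m$, and that $H$ is holomorphic with $\norm{H(\xi)}\le h$ for $\abs\xi<R$, where $R>1$. Let $0<\delta<1/2$. If $\theta_N<1$ and
\[
R^N\ge1+\frac{2hRm\sqrt n}{\delta\,\sigma_m(U)\,\sigma_m(W)\sin\epsilon_0},
\]
then NLFEAST with $m$ vectors and the filtered start converges to $\U$ with probability at least $1-2\delta$.
\end{proposition}
\begin{proof}
We have $M_{0,N}=Ur(\Lambda)W^\Ht+E$, where $E$ is the sum of the Taylor coefficients of $H$ with indices $N-1,2N-1,\dots$. Cauchy's estimates give $\norm E\le hR/(R^N-1)$.

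Let $Q$ be an orthonormal basis of $\range(W)$. Then $Q^\Ht G$ is an $m\times m$ Gaussian matrix, and $m\sigma_m(Q^\Ht G)^2$ is exponentially distributed with mean one \cite{Edelman}. Together with Markov's inequality, this shows that $\sigma_m(Q^\Ht G)^2\ge\delta/m$ and $\norm G^2\le nm/\delta$ with probability at least $1-2\delta$. On this event,
\[
\sin\angle(\X^{(0)},\U)\le\frac{\norm{EG}}{\sigma_m(Ur(\Lambda)W^\Ht G)}
\le\frac{2m\sqrt n\,\norm E}{\delta\,\sigma_m(U)\,\sigma_m(W)}\le\sin\epsilon_0,
\]
and Theorem~\ref{thm:local} applies.
\end{proof}

For \eqref{eq:T} with a fixed nonsingular $W_0$, we may take any $1<R<\mu$, with $h$ and $\epsilon_0$ independent of $n$. As $n\to\infty$, it therefore suffices to use $(1/2+o(1))\log n/\log\mu$ nodes. The constant $s/(2s+1)$ in Corollary~\ref{cor:lower} approaches $1/2$ as $s$ grows. In the worst case, iteration thus does not reduce the leading term in the number of nodes needed to find the eigenvalues.

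\begin{remark}
The plain start admits no such guarantee. For $T(\xi)=(1-\xi/\mu)\diag(\xi,(\xi-2\mu)I)$ and $\angle(x,e_1)>\pi/4$, the selected Ritz value of $x$ is $\mu$, and $F_N(\mu)=r(\mu)I$. The span of $x$ is then fixed for every $N$. This example depends on the selection rule, which plays no role in Theorems~\ref{thm:generic} and~\ref{thm:lower}(a).
\end{remark}

\begin{remark}
\label{rem:remedy}
A different start avoids these failures. Let $L_N=[M_{0,N},\dots,M_{m-1,N}]$ with $N\ge m$. As in the proof above,
\[
L_N=Ur(\Lambda)[W^\Ht,\Lambda W^\Ht,\dots,\Lambda^{m-1}W^\Ht]+\mathcal O(R^{-N}),
\]
with a constant depending only on $h$, $R$ and $m$. The first term has rank $m$ even if $W$ does not, because the $\lambda_i$ are distinct and the $w_i$ are nonzero. For large $N$, the dominant $m$-dimensional invariant subspace of $L_NL_N^\Ht$ is therefore within $\mathcal O(R^{-N})$ of $\U$, with no factor $\sqrt n$. Subspace iteration converges to it from almost every start, using the same factorizations and their adjoints.
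\end{remark}

\section{An exactly solvable example}
\label{sec:example}

For the quadratic problem \eqref{eq:qep}, the probability of success has a closed form. The constant $1/2$ is attained here, because the selected Ritz value falls exactly on the blind spot.

\begin{proposition}
\label{prop:qep}
The problem \eqref{eq:qep} satisfies Assumption~\ref{asp:T} with $m=1$. Let $n\ge3$, $N\ge3$ and $q:=1/(\mu^N-1)<1$. NLFEAST with one vector and the filtered start converges to $\U$, with asymptotic factor $q$, with probability
\[
(1+q^2)^{-(n-2)}.
\]
Otherwise, it almost surely reaches an eigenvector for $\mu$ in one step and stays there.
\end{proposition}
\begin{proof}
We have $\det T(\xi)=-\mu\xi(\mu-\xi)^{n-2}$ and $e_1^\Ht T(\xi)e_1=\xi(1-\xi/\mu)$, which gives Assumption~\ref{asp:T}. Moreover,
\[
T(\xi)^{-1}=\bmat{1/\xi&1/\mu\\1/\mu&(\xi-\mu)/\mu^2}\oplus\frac{1}{\mu-\xi}I_{n-2}.
\]
By Lemma~\ref{lem:filter}, the start is spanned by $[g_1;0;qg_3]$, where $g_1\in\C$ and $g_3\in\C^{n-2}$ are independent and Gaussian. For $x=[t;0;v]$ with $\norm v=1$, we find
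\[
x^\Ht T(\rho)x=(\mu-\rho)\bigl(1+\abs t^2\rho/\mu\bigr),\qquad
F_N(\rho)x=[(1-\rho/\mu)t;\,0;\,-qv].
\]
For $t\neq0$, the Ritz values are $\mu$ and $-\mu/\abs t^2$. If $\abs t<1$, then $\mu$ is selected, and all later iterates are spanned by $[0;0;v]$. If $\abs t>1$, the other Ritz value is selected, and $\abs t$ is replaced by $(\abs t+\abs t^{-1})/q$. The iteration then converges with asymptotic factor $q$. Finally,
\[
\mathbb P\bigl(\abs{g_1}^2>q^2\norm{g_3}^2\bigr)=\mathbb E\exp\bigl(-q^2\norm{g_3}^2\bigr)=(1+q^2)^{-(n-2)}.\qedhere
\]
\end{proof}

Table~\ref{tab:prob} evaluates this formula for node counts within the range used in \cite{KLRSS}.

\begin{table}[ht]
\centering
\caption{Local factor $q$ and probability of finding the eigenvalue of \eqref{eq:qep} for $\mu=1.2$, from Proposition~\ref{prop:qep}.}
\label{tab:prob}
\begin{tabular}{ccccc}
\toprule
$N$&$q$&$n=10^3$&$n=10^4$&$n=10^5$\\
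\midrule
$16$&$0.057$&$0.038$&$6.7\times10^{-15}$&$<10^{-141}$\\
$24$&$0.013$&$0.85$&$0.20$&$9.0\times10^{-8}$\\
$32$&$0.0029$&$0.99$&$0.92$&$0.42$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}

The convergence theorem of \cite{KLRSS} cannot be made global by taking $N$ sufficiently large, even for generic holomorphic problems. From the filtered start, NLFEAST can need as many nodes, to leading order, as are needed to place that start in the local convergence region. With dependent left eigenvectors, it can fail for all large $N$. These are statements about NLFEAST with the trapezoidal rule on a circle. They do not limit every method that uses the same factorizations, as Remark~\ref{rem:remedy} shows. Our genericity proof uses perturbations of unbounded degree, and we do not know whether Theorem~\ref{thm:generic}(b) has an analogue for matrix polynomials of a fixed degree.

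\end{document}
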